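# MAXISETS FOR MODEL SELECTION FROM SAMPLED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine maxisets of penalized least squares estimators in regression on a regular grid, for the integrated loss and with no prior regularity assumption. Since the signal need not be continuous, the rate is required for almost every position of the grid. In dimension $d$, nested model selection keeps its white noise maxiset $\mathcal B^\alpha_{2,\infty}$ if and only if $\alpha>d/(1+\sqrt{4d+5})$. On the circle this threshold is $1/4$, and it becomes $1/6$ for bounded signals. At and below these thresholds, no estimator attains the white noise rate. We also find the exact regularity under which every white noise maxiset can be transferred to regression, and the optimal exponents on the spaces $\mathcal B^\alpha_{p,\infty}$ with $p\le2$ and $d/p-d/2<\alpha<d/p$.

## 1. Introduction

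The maxiset of a procedure is the set of all functions that it estimates at a prescribed rate, see [Cohen et al., 2001] and [Kerkyacharian and Picard, 2000]. For model selection in the white noise model, these sets are well understood. Autin, Loubes and Rivoirard [ALR] obtain the Besov space $\mathcal B^\alpha_{2,\infty}$ for nested models, and a larger space $\mathcal W^\alpha_{2,\infty}$ for the collection of Birgé and Massart. General collections are treated in [Autin et al., 2010].

Data, however, come as samples. Section 4 of [ALR] takes up fixed design regression and meets an obstacle. The criterion involves the empirical norm and the loss involves the integrated norm. The usual comparisons between the two need a regularity that a maxiset theorem may not assume. The authors conclude that the approach does not suit model selection in regression, and that sampling makes maxisets smaller. Two questions remain: what are the maxisets, and when does sampling really cost something?

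The existing theory concerns classes of continuous functions. Regression is asymptotically equivalent to white noise for smoothness larger than $d/2$ ([Brown and Low, 1996], [Reiss, 2008]), and for $d=1$ equivalence fails at $1/2$ [Brown and Zhang, 1998]. The integrated risk bounds on $\mathcal B^\alpha_{p,\infty}$ in [Donoho and Johnstone, 1999], [Baraud, 2000] and [DeVore et al., 2025] assume $\alpha>d/p$. Below this value, an element of the space has no canonical point values, and changing it on the rational points changes all the data. There is a classical remedy in the study of Riemann sums and interpolation: shift the grid, and ask for a statement valid for almost every shift. See [Jessen, 1934], [Marcinkiewicz and Salem, 1940], [Gosselin, 1959] and [Rudin, 1964]. We adopt it here. The maxiset is then a subset of $\mathbb L_2$ that does not depend on the position of the grid.

Our answers are the following, for the rate $n^{-2\alpha/(2\alpha+d)}$.

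- Nested model selection, for instance with Mallows' penalty, has maxiset $\mathcal B^\alpha_{2,\infty}$ for every
$$\alpha>\alpha_d:=\frac{d}{1+\sqrt{4d+5}}.$$
For $\alpha\le\alpha_d$, no procedure has a maxiset that large. Here $\alpha_1=1/4$, $\alpha_2\approx0.434$ and $\alpha_d\sim\sqrt d/2$, to be compared with $d/2$.
- For bounded signals in dimension one, which is the setting of Theorem 4.1 of [ALR], the threshold is exactly $1/6$.
- On $\mathcal B^\sigma_{2,\infty}$, $\sigma\le d/2$, every white noise procedure can be matched by a regression procedure if and only if
$$\frac{2\alpha}{2\alpha+d}<\frac{4(d+1)\sigma^2}{d^2(1+2\sigma)}.$$
In that case the truncated Birgé–Massart estimator has maxiset $\mathcal W^\alpha_{2,\infty}\cap\mathcal B^\sigma_{2,\infty}$.
- On $\mathcal B^\alpha_{p,\infty}$ with $p\le2$, we find when the rate is attainable, and the best exponent when it is not. For $d=1$, the usual condition $\alpha>1/p$ is replaced by the necessary and sufficient condition $\alpha>1/p-1/(4\alpha+3)$.

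The main work lies in two maximal inequalities for the aliasing error and in a matching construction.

Section 2 gives the definitions. Section 3 bounds the discretization error and Section 4 gives lower bounds valid for all estimators. Nested models are studied in Section 5 and general collections in Section 6.

## 2. The maxiset point of view for sampled data

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $N\ge3$ and $n=N^d$, we observe
$$Y_i=s(x+i/N)+w_i,\qquad i\in\{1,\dots,N\}^d,\qquad w_i\overset{iid}{\sim}\mathcal N(0,1).\tag{2.1}$$
The offset $x\in\mathbb T^d$ is known and does not depend on $N$. A procedure $\hat s$ is a sequence of Borel maps $\hat s_N$ of $(x,Y)$ into $\mathbb L_2$. Its risk is $\mathcal R_N(s,x)=\mathbb E\|\hat s_N-s\|_2^2$, where only the noise is averaged. Its maxiset is
$$MS(\hat s,n^{-\gamma})=\Big\{s\in\mathbb L_2:\ \sup_N n^{\gamma}\,\mathcal R_N(s,x)<\infty\ \text{ for almost every }x\Big\}.$$
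Two versions of $s$ agree on all the grids for almost every $x$, so this is well defined. We write $MS^{wn}$ for the usual maxiset in the white noise model with noise levels $n^{-1/2}$, $n=N^d$. Equalities between maxisets are equalities of sets. Three exponents will be used:
$$\gamma_\alpha=\frac{2\alpha}{2\alpha+d},\qquad \kappa(\sigma)=\frac{2(d+1)\sigma}{d(1+2\sigma)},\qquad \Gamma(\sigma)=\frac{2\sigma\kappa(\sigma)}d .$$
The functions $\kappa$ and $\Gamma$ increase from $0$ to $1$ on $[0,d/2]$. Solving a quadratic inequality gives
$$\alpha>\alpha_d\iff \frac d{2\alpha+d}<\kappa(\alpha)\iff\gamma_\alpha<\Gamma(\alpha).\tag{2.2}$$

For vectors, $|\cdot|$ is the supremum norm. We put $e(u)=e^{2\pi iu}$. The space of real trigonometric polynomials with frequencies $|k|\le K$ is $\mathcal T_K$, and $P_K$ is the Fourier projection onto it. Constants $c,C>0$ may change from line to line.

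Let $0<p\le2$ and $\delta=\alpha-d/p+d/2>0$. A function $s\in\mathbb L_2$ belongs to $\mathcal B^\alpha_{p,\infty}$ if its differences of a fixed order $r>\alpha$ satisfy $\|\nabla_h^rs\|_p\le C|h|^\alpha$. We use three standard facts, see [Schmeisser and Triebel, 1987] and [Meyer, 1990].

- **(B1)** Let $s=\sum_{j\ge0}s_j$ be a smooth Littlewood–Paley decomposition, with $s_j\in\mathcal T_{2^j}$ and $\|s_j\|_\infty\le C\|s\|_\infty$. Then $s\in\mathcal B^\alpha_{p,\infty}$ if and only if $\|s_j\|_p\le C2^{-j\alpha}$. In that case $\|s_j\|_2\le C2^{-j\delta}$ and $\|s_j\|_\infty\le C2^{j(d/p-\alpha)}$. For $p=2$, an equivalent condition is $\|s-P_Ks\|_2\le CK^{-\alpha}$.
- **(B2)** The periodized Meyer basis consists of the constant $1$ and, at each level $j\ge0$, of $(2^d-1)2^{jd}$ wavelets in $\mathcal T_{2^{j+1}}$. A function with coefficients $\beta_{jk}$ belongs to $\mathcal B^\alpha_{p,\infty}$ if and only if $\|\beta_{j\cdot}\|_{\ell_p}\le C2^{-j\delta}$.
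- **(B3)** If $t\in\mathcal T_M$ and $t^*(y)=\sup_{|z|\le2/M}|t(y+z)|$, then $\|t^*\|_p\le C\|t\|_p$.

Let $F_M\ge0$ be the Fejér kernel, with coefficients $\prod_i(1-|k_i|/M)_+$. It has mass at least $c$ on $\{|z|\le1/M\}$. By (B3), the polynomial $t^+=c^{-1}(t^*)^{p/2}*F_M\in\mathcal T_M$ satisfies
$$t^+(z)\ge|t(y)|^{p/2}\ \text{ if }|y-z|\le\tfrac1M,\qquad\|t^+\|_2^2\le C\|t\|_p^p,\qquad\|t^+\|_\infty\le C\|t\|_\infty^{p/2}.\tag{2.3}$$
Unless otherwise stated, $t^+$ is formed with $p=2$.

Let $\mu_{N,x}$ be the uniform probability on the design points. If $2K<N$, the empirical and integrated scalar products agree on $\mathcal T_K$. The least squares fit in $\mathcal T_K$ is therefore
$$Z=P_Ks+a+n^{-1/2}\xi,\tag{2.4}$$
where $\xi$ is a standard Gaussian vector of $\mathcal T_K$ and $a=P_K(s\mu_{N,x})-P_Ks$. Let $S_m\subset\mathcal T_K$ be linear models, with dimensions $D_m$ and orthogonal projections $\Pi_m$. The penalized least squares estimator is $\Pi_{\hat m}Z$, where
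$$\hat m=\arg\min_m\ \big(\|Z-\Pi_mZ\|_2^2+\mathrm{pen}(m)\big).\tag{2.5}$$
The white noise model gives (2.4) with $a=0$. Thus the whole effect of sampling is carried by $a$.

## 3. The discretization error

Set $A_{N,K}s(x)=\|a\|_2$. For a trigonometric polynomial $t$,
$$A_{N,K}t(x)^2=\sum_{|k|\le K}\Big|\sum_{l\in\mathbb Z^d\setminus\{0\}}\hat t(k+Nl)\,e(Nl\cdot x)\Big|^2.\tag{3.1}$$
This vanishes if $t\in\mathcal T_{N/2}$. The map $s\mapsto A_{N,K}s$ is subadditive and $\|A_{N,K}s\|_2\le2\|s\|_2$. Hence $A_{N,K}s\le\sum_jA_{N,K}s_j$ almost everywhere.

In the next two propositions, $1\le K<L\le M$ are integers, $R=M/L$, and
$$A^*t(x)=\max\{A_{N,K}t(x):\ L\le N<2L,\ N>2K\}.$$
We let $N(x)$ be the smallest maximizer and $E_N=\{x:N(x)=N\}$. We write $\tau$ for the largest number of divisors of an integer in $[1,2M]$. Recall that $\tau\le C_\varepsilon M^\varepsilon$ for every $\varepsilon>0$.

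For $N,N'\in[L,2L)$, put
$$\Omega_{N,N'}=\{(l,l')\in\mathbb Z^2:\ |Nl|\le2M,\ |N'l'|\le2M,\ |Nl-N'l'|\le4K\}.$$
These are the lattice points of a convex set of area at most $32RK/L$. Pick's formula for their convex hull gives the alternative
$$\Omega_{N,N'}\text{ lies on a line through }0,\qquad\text{or}\qquad\#\Omega_{N,N'}\le2+64RK/L.\tag{3.2}$$
If $4K<L$, the two coordinates of a nonzero point of $\Omega_{N,N'}$ are nonzero and have the same sign.

**Proposition 3.1.** *For $t\in\mathcal T_M$ and $\varepsilon>0$,*
$$\|A^*t\|_2^2\le C_\varepsilon M^\varepsilon\min\Big\{R^d,\ K,\ K^{\frac d{d+1}}+(RK/L)^d\Big\}\,\|t\|_2^2 .$$

**Proof:** Only the $l$ with $|Nl|\le2M$ matter in (3.1), and the frequencies $k+Nl$ are distinct. The Cauchy–Schwarz inequality gives, for every $x$,
$$A^*t(x)^2\le CR^d\|t\|_2^2.\tag{3.3}$$

The second bound is the divisor argument that is classical for Riemann sums. We bound the maximum by the sum over $N$ and integrate. A term $|\hat t(k')|^2$ appears once for each $N$ such that $|k'-Nl|\le K$ for some $l\ne0$. Such an $N$ divides a nonzero integer within $K$ of a coordinate of $k'$. There are at most $d(2K+1)\tau$ of them.

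For the third bound we may assume $4K<L$, since otherwise (3.3) suffices. By duality there are functions $g_k$, $|k|\le K$, with $\sum_k\|g_k\|_2^2=1$ and
$$\|A^*t\|_2=\sum_N\ \sum_{0<|Nl|\le2M}\ \sum_{|k|\le K}\hat t(k+Nl)\int_{E_N}g_k(x)e(Nl\cdot x)\,dx .$$
Set
$$b_{N,l}^2=\sum_k\Big|\int_{E_N}g_k(x)e(Nl\cdot x)\,dx\Big|^2,\qquad \omega_N^2=|E_N|\sum_k\int_{E_N}|g_k|^2 .$$
The Bessel and Cauchy–Schwarz inequalities give
$$\sum_{N,l}b_{N,l}^2\le1,\qquad b_{N,l}\le\omega_N,\qquad\sum_N\omega_N\le1.\tag{3.4}$$
In the dual formula, $\hat t$ is paired with a sum of sequences indexed by $(N,l)$. They have norms $b_{N,l}$ and supports in $Nl+[-K,K]^d$. Hence
$$\|A^*t\|_2^2\le\|t\|_2^2\sum b_{N,l}\,b_{N',l'},$$
where the sum is over the pairs with $(l_i,l'_i)\in\Omega_{N,N'}$ for every coordinate $i$. Let $r=K^{1/(d+1)}$. We split the pairs into two types.

*First type: for some $i$, $(l_i,l_i')\ne0$ and $q=\gcd(l_i,l'_i)>r$.* Fix $(N,l)$ and count its partners. There are $d$ choices for $i$ and at most $\tau$ for the divisor $q$ of $l_i$. The integer $N'l'_i$ is a nonzero multiple of $q$ within $4K$ of $Nl_i$, which leaves at most $8K/r+1$ values. Each value leaves at most $\tau$ choices for $N'$, and then at most $2^d$ for $l'$. The relation is symmetric. So $2bb'\le b^2+b'^2$ and (3.4) bound the contribution of these pairs by $C\tau^2K/r$.

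*Second type: all other pairs.* Fix $(N,N')$. A line through $0$ has at most $2r+1$ lattice points that are zero or have gcd at most $r$. By (3.2), there are at most $C(r+RK/L)^d$ pairs $(l,l')$ of this type. Each contributes at most $\omega_N\omega_{N'}$, so by (3.4) the total is at most $C(r+RK/L)^d$.

Since $K/r=r^d=K^{d/(d+1)}$, the proposition follows. □

For bounded functions in dimension one, the term involving $K^{1/2}$ can be replaced by a term that does not depend on $K$.

**Proposition 3.2.** *Let $d=1$ and $t\in\mathcal T_M$, with $\|t\|_\infty\le1$ and $\|t\|_2^2=\eta$. Then*
$$\|A^*t\|_2^2\le C_\varepsilon M^\varepsilon\min\big\{\eta^{1/2},\ \eta^{2/3}+(RK/L)\,\eta\big\}.$$

**Proof:** Write $\mu_x=\mu_{N(x),x}$. Proposition 3.1 with $K=1$ gives
$$\int\Big|\int f\,d\mu_x\Big|^2dx\le CM^\varepsilon\|f\|_2^2,\qquad f\in\mathcal T_M.\tag{3.5}$$
Put $b_x=(|t|\mu_x)*F_{2K}$ and $B=\int\|b_x\|_2^2\,dx$. Since $\hat F_{2K}\ge1/2$ on $[-K,K]$, we have $A^*t(x)\le2\|b_x\|_2+\eta^{1/2}$. As $\eta\le1$, it is enough to bound $B$. Since $2K<N(x)$, we have $0\le b_x\le\mu_x*F_{2K}=1$. Therefore
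$$\|b_x\|_2^2=\int|t|\,(b_x*F_{2K})\,d\mu_x\le\int t^+d\mu_x,\tag{3.6}$$
and (3.5) gives $B\le CM^\varepsilon\eta^{1/2}$.

For the other bound we may again assume $4K<L$. Put $g_x=(b_x*F_{2K})^+\in\mathcal T_{2K}$ and $\nu_x=\mu_x*F_M\ge0$. By (2.3), we have $0\le g_x\le C$, $\int\|g_x\|_2^2dx\le CB$, and $|t|\,(b_x*F_{2K})\le C\,(t^+g_x)*F_M$. Inserting this in the equality of (3.6) and using Cauchy–Schwarz, we get
$$B^2\le C\eta I,\qquad I=\iiint g_x(y)g_{x'}(y)\nu_x(y)\nu_{x'}(y)\,dy\,dx\,dx'.\tag{3.7}$$
For $x\in E_N$ and $x'\in E_{N'}$,
$$P_{4K}(\nu_x\nu_{x'})(y)=\sum_{(l,l')\in\Omega_{N,N'}}\hat F_M(Nl)\hat F_M(N'l')\,e\big(Nl(y-x)-N'l'(y-x')\big).\tag{3.8}$$
Call $(N,N')$ *resonant* if $\Omega_{N,N'}$ lies on a line and is not $\{0\}$. Since $g_xg_{x'}\in\mathcal T_{4K}$, (3.2) and (3.8) show that the other pairs contribute at most $C(1+RK/L)B$ to $I$.

For a resonant pair, $\Omega_{N,N'}$ consists of multiples of a primitive vector $(u,v)$ with $u,v\ge1$. We call $h=|Nu-N'v|$ the *defect* of the pair. It is symmetric in $N$ and $N'$. Let $\pi_N=|E_N|$, and discard the $N$ with $\pi_N=0$. Let $\pi_{N,h}$ be the sum of $\pi_{N'}$ over the $N'$ that are resonant with $N$ with defect $h$, so that $\sum_h\pi_{N,h}\le1$. For a resonant pair of defect $h$, write
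$$N\to N'\quad\text{if}\quad\pi_N\,\pi_{N,h}\le\pi_{N'}\,\pi_{N',h}.$$
At least one of $N\to N'$ and $N'\to N$ holds. The integrand of $I$ is symmetric and nonnegative, and $g_{x'}\le C$. So the resonant pairs contribute at most
$$C\int\langle g_x,\Theta_x\rangle\,dx\le CB^{1/2}\Big(\int\|\Theta_x\|_2^2\,dx\Big)^{1/2},\qquad \Theta_x=\sum_{N':\,N(x)\to N'}\int_{E_{N'}}P_{4K}(\nu_x\nu_{x'})\,dx' .$$
We claim that $\int\|\Theta_x\|_2^2dx\le C_\varepsilon M^\varepsilon$ for every $\varepsilon>0$.

Consider first the frequency $0$. Put $U=\int\nu_{x'}dx'\in\mathcal T_M$ and $V(x)=\langle\nu_x,U\rangle$. Then $0\le\hat\Theta_x(0)\le V(x)$. By (3.5), $\|V\|_2^2\le CM^\varepsilon\|U\|_2^2$, while $\|U\|_2^2=\int V\le\|V\|_2$. Hence $\|V\|_2\le CM^\varepsilon$.

For the other frequencies, put $c(N',l')=|\int_{E_{N'}}e(N'l'x')dx'|$ if $|N'l'|\le M$, and $c(N',l')=0$ otherwise. Bessel's inequality gives $\sum_{N',l'}c(N',l')^2\le1$. A pair of defect $h$ produces the frequency $k\ne0$ in (3.8) only if $h$ divides $k$, and then through a single point, with $l'=\pm kv/h$. For $x\in E_N$ and $0<|k|\le4K$, two applications of Cauchy–Schwarz give
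$$|\hat\Theta_x(k)|^2\le\tau\sum_{h\mid k}\pi_{N,h}\sum_{N':\,N\to N',\ \text{defect }h}\frac{c(N',kv/h)^2}{\pi_{N'}} .$$
We sum over $k$, integrate in $x$ and use the definition of $N\to N'$:
$$\int\sum_{k\ne0}|\hat\Theta_x(k)|^2dx\le\tau\sum_{N\to N'}\pi_{N',h}\sum_{q\ne0}c(N',qv)^2 .$$
Here $h$ and $v$ are those of the pair. Fix $N'$ and $l'=qv$. There are at most $\tau$ choices for $v$. Given $v$ and $h$, there are at most $2\tau$ choices for $N$, because $Nu=N'v\pm h$. Since $\sum_h\pi_{N',h}\le1$, the right-hand side is at most $2\tau^3$. This proves the claim.

Now (3.7) reads $B^2\le C\eta\big((1+RK/L)B+M^\varepsilon B^{1/2}\big)$, which gives the second bound. □

**Corollary 3.3.** *Let $0<\sigma\le d/2$ and $s\in\mathcal B^\sigma_{2,\infty}$. For almost every $x$ and every $\varepsilon>0$, there is $C$ such that, for all $N$ and all powers of two $K<N/2$,*
$$A_{N,K}s(x)^2\le CN^\varepsilon\Big(K^{\frac{d-2\sigma}{d+1}}N^{-2\sigma}+K^{1+2\sigma-\frac{2\sigma}d}N^{-4\sigma}\Big).\tag{3.9}$$
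*If $K=O(N^\kappa)$ with $\kappa<\kappa(\sigma)$, the right-hand side is $o(K^{-2\sigma})$ for $\varepsilon$ small. If $d=1$, $\sigma<1/2$ and $s$ is bounded, we also have*
$$A_{N,K}s(x)^2\le CN^\varepsilon\Big(N^{-\frac{4\sigma}{3-2\sigma}}+(K/N^2)^{\frac\sigma{1-\sigma}}\Big).\tag{3.10}$$

**Proof:** Let $L$ be a power of two, and let $\Psi(K,L)$ be the bracket in (3.9) or (3.10) at $N=L$. We apply the propositions to the $s_j$ with $M=2^j\ge L$, the others having no aliasing. Recall that $\|s_j\|_2^2\le CM^{-2\sigma}$.

For (3.9), the minimum in Proposition 3.1 is at most
$$\min\{R^d,K^{\frac d{d+1}}\}+\min\{(RK/L)^d,K\}\le R^{2\sigma}K^{\frac{d-2\sigma}{d+1}}+(RK/L)^{2\sigma}K^{1-\frac{2\sigma}d}=M^{2\sigma}\Psi .$$
For (3.10), Proposition 3.2 and (3.3) bound $\|A^*s_j\|_2^2$ by $CM^\varepsilon$ times
$$\min\{M^{1-2\sigma}/L,\ M^{-4\sigma/3}\}+\min\{M^{1-2\sigma}K/L^2,\ M^{-\sigma}\}.$$
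Each minimum is largest where its two terms are equal, so this sum is at most $\Psi$.

In both cases $\|A^*s_j\|_2^2\le CM^\varepsilon\Psi$. We use this for the $O(\log L)$ terms with $M\le L^b$. For the others we use $\|A^*s_j\|_2^2\le CKM^{-\sigma}$, and their sum is negligible when the constant $b$ is large. Thus $\|A^*s\|_2^2\le C_\varepsilon L^\varepsilon\Psi$ for every $\varepsilon>0$. The sum of $L^{-2\varepsilon}\Psi^{-1}(A^*s)^2$ over all powers of two $K<L$ is then integrable, hence finite almost everywhere. This proves both bounds.

Finally, $K^{2\sigma}$ times the first term of the bracket in (3.9) equals $X=(KN^{-\kappa(\sigma)})^{d(1+2\sigma)/(d+1)}$. The same multiple of the second term is at most $X^2$, because
$$\frac{2d(1+2\sigma)}{d+1}-\Big(1+4\sigma-\frac{2\sigma}d\Big)=\frac{d-1}{d+1}\Big(1-\frac{2\sigma}d\Big)\ge0 .$$
If $K=O(N^\kappa)$ with $\kappa<\kappa(\sigma)$, then $X$ decays like a power of $N$. □

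## 4. Functions that the design does not see

For the lower bounds we take a bump and cut narrow holes in it along a lattice. Many different grids then pass through the holes.

Put $K_j=2^j$ and $R_j=(jK_j)^{1/(d+1)}$.

**Proposition 4.1.** *Let $L_j\ge K_j$ be integers with $L_{j+1}\ge2L_j$. Let $\gamma>0$ and $H_j>0$ satisfy*
$$\sum_jH_jK_j^{-d/2}<\infty,\qquad L_j^{d\gamma}H_j^2K_j^{-d}\to\infty .$$
*For every procedure there is $s\in\mathbb L_2$ such that $\limsup_Nn^\gamma\mathcal R_N(s,x)=\infty$ for almost every $x$. This function belongs to every space $\mathcal B^\alpha_{p,\infty}$ for which*
$$\sup_jH_jK_j^{\alpha-d/p}<\infty\quad\text{and}\quad\sup_jH_j(K_jR_j)^{-d/p}(L_jR_j)^\alpha<\infty.\tag{4.1}$$
*If $H_j=j^{-1/4}$, it can be taken continuous.*

**Proof:** We only use large $j$, and drop this index in the first two steps.

*The perforated bump.* Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. For $y\in[-1/2,1/2)^d$, put
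$$u(y)=H\chi(Ky)\Big(1-\sum_{i\in\mathbb Z^d}\chi\big(R(Ly-i)\big)\Big)\ge0 .$$
This is the difference of two functions. The first has support of measure $O(K^{-d})$ and derivatives of order $r$ of size $O(HK^r)$. The second has support of measure $O((KR)^{-d})$ and derivatives of size $O(H(LR)^r)$. In particular $\|u\|_2^2\asymp H^2K^{-d}$. Under (4.1),
$$\|\nabla^r_hu\|_p\le CK^{-\alpha}\min(1,K|h|)^r+C(LR)^{-\alpha}\min(1,LR|h|)^r.\tag{4.2}$$

*The grids on which it vanishes.* For $L\le N\le L+K/(4R)$, let
$$G_N=\{x:\ \mathrm{dist}(Nx,\mathbb Z^d)\le1/(2R)\},$$
a set of measure $R^{-d}$. Let $x\in G_N$, and let $y$ be a design point with $|y|\le2/K$. Then $Ly\equiv Nx-(N-L)y$ modulo $\mathbb Z^d$. So $Ly$ is within $1/R$ of $\mathbb Z^d$, and $u(y)=0$. Thus $u$ vanishes on the whole design.

Let $N\ne N'$ be in this range. Then $q=\gcd(N,N')\le|N-N'|\le L/(4R)$. In dimension one, $G_N$ and $G_{N'}$ consist of intervals of length at most $1/(RL)$, centered at the points $i/N$ and $i'/N'$. The differences of the centers run $q$ times through the multiples of $q/(NN')$ modulo $1$. So at most $q+2NN'/(RL)\le9L/R$ pairs of intervals meet. Taking products, $|G_N\cap G_{N'}|\le9^dR^{-2d}$.

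Let $G$ be the union of the $G_N$, and $X=\sum_N|G_N|\ge KR^{-d-1}/4=1/(4j)$. By Cauchy–Schwarz,
$$|G|\ge\frac{X^2}{X+9^dX^2}\ge\frac cj .$$
We now write $G^{(j)}$ for this set.

*Superposition.* We use random translations, as in [Stein, 1961]. Let the $z_j$ be uniform on $\mathbb T^d$ and the $\theta_j$ uniform on $[0,1]$, all independent. Put
$$s=\sum_j\theta_j\,u_j(\cdot-z_j),$$
with $s=0$ where the series diverges. The series converges in $\mathbb L_2$. The sequences $K_j$ and $L_jR_j$ at least double at each step. So, under (4.1), summing the powers $\min(p,1)$ of (4.2) gives $\|\nabla_h^rs\|_p\le C|h|^\alpha$.

Fix $x$. By the second Borel–Cantelli lemma, almost surely $x-z_j\in G^{(j)}$ for infinitely many $j$. Condition on the $z_j$ and take such a $j$. There is $N_j\ge L_j$ for which the law of the data does not depend on $\theta_j$. Fix the other amplitudes. If two values of $\theta_j$ both give $\mathcal R_{N_j}(s,x)\le\varepsilon_j^2\|u_j\|_2^2$, the triangle inequality shows that they differ by at most $2\varepsilon_j$. So this inequality has probability at most $2\varepsilon_j$.

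Choose $\varepsilon_j\to0$ such that $\varepsilon_j^2L_j^{d\gamma}\|u_j\|_2^2\to\infty$. By Fatou's lemma, almost surely the inequality fails for infinitely many of these $j$, and then $\limsup_Nn^\gamma\mathcal R_N(s,x)=\infty$. By Fubini's theorem, almost every realization of $s$ has this property for almost every $x$.

*Continuity.* For $j'>j$, the supports of the terms $j$ and $j'$ meet with probability $O(2^{-j})$. Almost surely, for $j$ large, they are disjoint whenever $j<j'\le2j$. The large indices of the terms present at a given point then at least double. If $H_j=j^{-1/4}$, the series therefore converges uniformly. □

**Corollary 4.2.** *Let $\hat s$ be any procedure.*

*(i) If $0<p\le2$ and $d/p-d/2<\alpha<d/p$, then $\mathcal B^\alpha_{p,\infty}\not\subset MS(\hat s,n^{-\gamma^*})$, where*
$$\gamma^*=\gamma^*(\alpha,p)=\frac{2\delta}{d}\,\kappa(\alpha p/2)=\frac{(d+1)\,\alpha p\,(2\alpha+d-2d/p)}{d^2(1+\alpha p)}.$$

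*(ii) If $d=1$ and $\alpha<1/2$, some continuous function of $\mathcal B^\alpha_{2,\infty}$ is not in $MS(\hat s,n^{-4\alpha/(3-2\alpha)})$.*

**Proof:** For (i), take $H_j=K_j^{d/p-\alpha}$ and $L_j=\lfloor K_jR_j^{d/(\alpha p)-1}\rfloor$. Then (4.1) holds and $H_j^2K_j^{-d}=K_j^{-2\delta}$. Moreover $L_j\asymp j^cK_j^{1/\kappa(\alpha p/2)}$ for some $c>0$, so $L_j^{d\gamma^*}K_j^{-2\delta}\to\infty$.

For (ii), take $H_j=j^{-1/4}$ and $L_j=\lfloor K_j^{(3-2\alpha)/(4\alpha)}j^{(1-\alpha)/(2\alpha)}\rfloor$. Then (4.1) holds with $p=2$, and
$$L_j^{4\alpha/(3-2\alpha)}H_j^2K_j^{-1}\asymp j^{(1-2\alpha)/(6-4\alpha)}\to\infty .\qquad\square$$

Note that $\gamma^*(\alpha,2)=\Gamma(\alpha)$.

## 5. Maxisets for nested models in the regression model

One inclusion needs no comparison of norms, since it holds whatever the aliasing term is. Put
$$Q_N(s)=\inf_m\big(\|s-\Pi_ms\|_2^2+D_m/n\big).$$

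**Lemma 5.1.** *Assume that $D_m\ge1$ and $\sum_me^{-\lambda_0D_m}\le1$. In (2.4), for any deterministic $a$ and any selection rule $\hat m$,*
$$\mathbb E\|\Pi_{\hat m}Z-s\|_2^2\ge c\,Q_N(s),$$
*where $c>0$ depends only on $\lambda_0$.*

**Proof:** Put $\zeta=\sqrt n\,a+\xi$. The Laplace transform of a noncentral $\chi^2$ variable gives $\mathbb E\exp(-\|\Pi_m\zeta\|_2^2/c)\le(1+2/c)^{-D_m/2}$. For $c\le1$ small enough, it follows that
$$\mathbb P\big(\|\Pi_m\zeta\|_2^2\le cD_m\big)\le\big(e\sqrt{c/2}\big)^{D_m}\le\tfrac12e^{-\lambda_0D_m}.$$
With probability at least $1/2$, none of these events occurs. The loss $\|s-\Pi_{\hat m}s\|_2^2+\|\Pi_{\hat m}\zeta\|_2^2/n$ is then at least $cQ_N(s)$. □

Let $\tilde s$ be the estimator (2.5) with the models $S_m=\mathcal T_{2^m}$, where $m\ge0$ and $2^{m+1}<N$, and with $\mathrm{pen}(m)=\lambda D_m/n$ for a fixed $\lambda>1$. It does not depend on $\alpha$.

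**Theorem 5.2.** *For every $\alpha>0$, $MS(\tilde s,n^{-\gamma_\alpha})\subset\mathcal B^\alpha_{2,\infty}$. Moreover:*

*(i) If $\alpha>\alpha_d$, then*
$$MS(\tilde s,n^{-\gamma_\alpha})=\mathcal B^\alpha_{2,\infty}.$$
*If $\alpha\le\alpha_d$, no procedure has a maxiset for this rate containing $\mathcal B^\alpha_{2,\infty}$.*

*(ii) Let $d=1$. If $\alpha>1/6$, then*
$$MS(\tilde s,n^{-\gamma_\alpha})\cap\mathbb L_\infty=\mathcal B^\alpha_{2,\infty}\cap\mathbb L_\infty.$$
*If $\alpha\le1/6$, every procedure misses this rate at some continuous function of $\mathcal B^\alpha_{2,\infty}$.*

*(iii) Let $\alpha>d/2$ and let $s$ be continuous. For any given offset $x$, in particular $x=0$, the risk of $\tilde s$ is $O(n^{-\gamma_\alpha})$ if and only if $s\in\mathcal B^\alpha_{2,\infty}$.*

**Proof:** Suppose that the rate holds at one offset. By Lemma 5.1, for each $N$ there is $m$ with
$$2^m\le CN^{d/(2\alpha+d)}\quad\text{and}\quad\|s-P_{2^m}s\|_2\le CN^{-\alpha d/(2\alpha+d)}.$$
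Since $\|s-P_Ks\|_2$ is nonincreasing in $K$, it is $O(K^{-\alpha})$. So $s\in\mathcal B^\alpha_{2,\infty}$.

The negative statements follow from Corollary 4.2. Indeed $\gamma_\alpha\ge\Gamma(\alpha)$ if $\alpha\le\alpha_d$, and $\gamma_\alpha\ge4\alpha/(3-2\alpha)$ if $d=1$ and $\alpha\le1/6$.

Now let $s\in\mathcal B^\alpha_{2,\infty}$. It suffices to consider large $N$. For a constant $\Lambda$ to be chosen, let $K_0=2^{m_0}$ be the smallest power of two above $\Lambda N^{d/(2\alpha+d)}$, so that $D_{m_0}/n\asymp\Lambda^dn^{-\gamma_\alpha}$. In each of the positive cases we have
$$\max_{m\ge m_0}\ \frac n{D_m}\,A_{N,2^m}s(x)^2\longrightarrow0,\tag{5.1}$$
for the following reasons.

- If $\alpha>d/2$, the series $\sum s_j$ converges uniformly to the continuous version of $s$. Then (3.3) gives $A_{N,K}s(x)^2\le CN^{-2\alpha}\le C/n$ for every $x$.
- If $\alpha_d<\alpha\le d/2$, we use (3.9) with $\sigma=\alpha$, for almost every $x$. By (2.2), its right-hand side is $o(n^{-\gamma_\alpha})$ at $K=K_0$. The exponents of $K$ are at most $d$, which gives (5.1) for the larger models.
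- If $d=1$, $1/6<\alpha\le1/4$ and $s$ is bounded, we use (3.10) in the same way. Its two terms are $o(n^{-\gamma_\alpha})$ at $K_0$ for $\varepsilon$ small, because $\alpha>1/6$. The exponent of $K$ is less than $1$.

Fix $0<\theta<\sqrt\lambda-1$. For $m>m_0$ we have $D_m-D_{m_0}\ge2D_m/5$. By (5.1), we can choose $\Lambda$ such that, for $N$ large and all $m>m_0$,
$$\|s-P_{K_0}s\|_2+A_{N,2^m}s(x)\le\theta\sqrt{(D_m-D_{m_0})/n}.$$
We also have $\mathbb E\|\Pi_mZ-s\|_2^4\le C(D_m/n)^2$ for all $m\ge m_0$.

If $\hat m\le m_0$, then (2.5) gives $\|\Pi_{\hat m}Z-\Pi_{m_0}Z\|_2^2\le\lambda D_{m_0}/n$. If $\hat m=m>m_0$, it gives $\|(\Pi_m-\Pi_{m_0})Z\|_2^2\ge\lambda(D_m-D_{m_0})/n$, and hence
$$\|(\Pi_m-\Pi_{m_0})\xi\|_2^2\ge(\sqrt\lambda-\theta)^2(D_m-D_{m_0}).$$
This has probability at most $e^{-cD_m}$. By Cauchy–Schwarz,
$$\mathcal R_N(s,x)\le C\frac{D_{m_0}}n+C\sum_{m>m_0}\frac{D_m}ne^{-cD_m/2}\le Cn^{-\gamma_\alpha}.\qquad\square$$

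**Remark:** For $d=1$ and $\alpha\le1/6$, the exponent in Corollary 4.2 (ii) is sharp. Take the estimator $Z$ with a power of two $K\asymp N^{2/(3-2\alpha)}$. Its risk is $\|s-P_Ks\|_2^2+A_{N,K}s(x)^2+(2K+1)/N$. By (3.10), it attains every rate $n^{-\gamma}$ with $\gamma<4\alpha/(3-2\alpha)$ on $\mathcal B^\alpha_{2,\infty}\cap\mathbb L_\infty$.

**Remark:** The thresholds come from the supremum over all sample sizes in the definition of a maxiset. By (3.1), $\int A_{N,K}s(x)^2dx\le\|s-P_{N/2}s\|_2^2$. So aliasing is negligible on $\mathcal B^\alpha_{2,\infty}$ for every $\alpha>0$ if the risk is averaged over $x$, or if $N$ is restricted to powers of two.

## 6. Maxisets for general collections in the regression model

We need a version of the oracle inequality of [Birgé and Massart, 2001] in which $a$ may depend on the noise.

**Lemma 6.1.** *Consider a countable collection with weights $\Delta_m\ge D_m$ such that $\sum_me^{-\Delta_m}\le1$, and let $\mathrm{pen}(m)=48\Delta_m/n$. In (2.4), for any random $a\in\mathcal T_K$,*
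$$\mathbb E\|\Pi_{\hat m}Z-s\|_2^2\le\inf_m\big(3\|s-\Pi_ms\|_2^2+128\Delta_m/n\big)+16\,\mathbb E\|a\|_2^2 .$$

**Proof:** Fix $m$ and put $\hat s=\Pi_{\hat m}Z$. Let $X_{m'}$ be the squared norm of the projection of $\xi$ onto $S_m+S_{m'}$. By (2.5),
$$\|\hat s-s\|_2^2\le\|s-\Pi_ms\|_2^2+2\langle a+n^{-1/2}\xi,\hat s-\Pi_ms\rangle+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$
The scalar product term is at most
$$\tfrac12\|\hat s-s\|_2^2+\tfrac12\|s-\Pi_ms\|_2^2+8\|a\|_2^2+8X_{\hat m}/n .$$
Since $\mathbb Ee^{X_{m'}/4}\le e^{(\Delta_m+\Delta_{m'})/2}$, Jensen's inequality gives $\mathbb E\sup_{m'}(X_{m'}/4-3\Delta_{m'}/2)\le\Delta_m/2$. Thus $\mathbb E(8X_{\hat m}-48\Delta_{\hat m})\le16\Delta_m$, and the result follows. □

Put $\ell(j,J)=\lfloor2^{Jd}(j-J+1)^{-3}\rfloor$. Let $\beta_{j(1)},\beta_{j(2)},\dots$ be the Meyer coefficients of $s$ at level $j$, in decreasing order of absolute value. Following [ALR] and [Autin et al., 2010], define
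$$\mathcal E_J(s)=\sum_{j\ge J}\ \sum_{k>\ell(j,J)}\beta_{j(k)}^2,\qquad\mathcal W^\alpha_{2,\infty}=\Big\{s\in\mathbb L_2:\ \sup_J2^{2\alpha J}\mathcal E_J(s)<\infty\Big\}.$$
This space contains $\mathcal B^\alpha_{p,\infty}$ whenever $p\le2$ and $\delta>0$. Indeed, by (B2), the discarded coefficients of level $j$ have $\ell_2$-norm at most
$$(\ell(j,J)+1)^{1/2-1/p}\|\beta_{j\cdot}\|_{\ell_p}\le C2^{-J\alpha}(j-J+1)^{3/p}2^{-(j-J)\delta}.$$

For $\kappa>0$, let $K=2^{J_N}$ be the largest power of two not exceeding $\min(N^\kappa,N/3)$. We use the collection of [Birgé and Massart, 2000], truncated at level $J_N$. A model with parameter $J\le J_N$ is spanned by the constant, all wavelets of levels $j<J$, and $\ell(j,J)$ wavelets of each level $J\le j<J_N$. It lies in $\mathcal T_K$, and $2^{Jd}\le D_m\le C2^{Jd}$. The logarithm of the number of such models is at most
$$2^{Jd}\sum_{i\ge1}i^{-3}\log(e\,2^{id}i^3)\le C2^{Jd}.$$
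So $\Delta_m=\lambda_0D_m$ satisfies the assumption of Lemma 6.1 for a large constant $\lambda_0$. We denote the resulting estimator by $\hat s^\kappa$.

**Theorem 6.2.** *Let $\alpha>0$, $0<\sigma\le d/2$ and $\kappa=d\gamma_\alpha/(2\sigma)$. The following statements are equivalent.*

*(i) $\gamma_\alpha<\Gamma(\sigma)$.*

*(ii) $MS(\hat s^\kappa,n^{-\gamma_\alpha})=\mathcal W^\alpha_{2,\infty}\cap\mathcal B^\sigma_{2,\infty}$.*

*(iii) For every procedure $\check s$ in the white noise model, there is a model selection procedure $\hat s$ in the regression model such that*
$$MS^{wn}(\check s,n^{-\gamma_\alpha})\cap\mathcal B^\sigma_{2,\infty}\subset MS(\hat s,n^{-\gamma_\alpha}).$$

*(iv) Some procedure $\hat s$ satisfies $\mathcal W^\alpha_{2,\infty}\cap\mathcal B^\sigma_{2,\infty}\subset MS(\hat s,n^{-\gamma_\alpha})$.*

**Proof:** Write $\gamma=\gamma_\alpha$. We first note that, if $K\asymp N^\kappa$,
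$$Q_N(s)=O(n^{-\gamma})\iff s\in\mathcal W^\alpha_{2,\infty}\cap\mathcal B^\sigma_{2,\infty}.\tag{6.1}$$
This is the approximation argument of [Autin et al., 2010]. Put $T_N=\sum_{j\ge J_N}\sum_k\beta_{jk}^2$. Since $K^{-2\sigma}\asymp n^{-\gamma}$, we have $T_N=O(n^{-\gamma})$ if and only if $s\in\mathcal B^\sigma_{2,\infty}$. The best squared bias with parameter $J$ lies between $\max(\mathcal E_J,T_N)$ and $\mathcal E_J+T_N$, and it equals $T_N$ for $J=J_N$. For the implication from right to left, take $2^{Jd}\asymp\min(n^{1-\gamma},K^d)$, with $J=J_N$ if $K^d$ is the smaller. Conversely, the bound on $Q_N$ gives $T_N\le Cn^{-\gamma}$, and $\mathcal E_J\le Cn^{-\gamma}$ for some $J$ with $2^{Jd}\le Cn^{1-\gamma}$. As $\mathcal E_J$ is nonincreasing in $J$, this gives $s\in\mathcal W^\alpha_{2,\infty}$.

*(i) implies (ii).* Statement (i) means $\kappa<\kappa(\sigma)$, and $\kappa(\sigma)\le1$. So $K\asymp N^\kappa$. For $s\in\mathcal B^\sigma_{2,\infty}$ and almost every $x$, Corollary 3.3 gives
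$$\|s-P_Ks\|_2^2+A_{N,K}s(x)^2=O(n^{-\gamma}).\tag{6.2}$$
One inclusion follows from Lemma 6.1, (6.1) and (6.2). The other follows from Lemma 5.1 and (6.1).

*(i) implies (iii).* We use the classical link between risk and entropy, see [Birgé, 1983] and [Yang and Barron, 1999]. For an integer $q\ge1$, let $B_q$ be the set of $s$ with $\|s\|_2\le q$ at which the risk of $\check s$ is at most $qn^{-\gamma}$ for all $n$.

Consider $W$ points of $B_q$ that are $\varepsilon/2$-separated and lie in a ball of radius $\varepsilon\le q$. Take the smallest $n=N^d$ with $qn^{-\gamma}\le\varepsilon^2/32$. The point nearest to $\check s$ is then the true one with probability at least $1/2$. Fano's lemma gives
$$\log W\le4n\varepsilon^2+2\log2\le C_q\,\varepsilon^{2-2/\gamma}.$$
We apply this at the radii $q2^{-k}$ and sum a geometric series. It follows that, for each $n$, $B_q$ has an $n^{-\gamma/2}$-net $\mathcal N_q$ with $\log\#\mathcal N_q\le C_qn^{1-\gamma}$.

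As models we take the spaces $\mathbb R\,P_Kt$, for $t\in\mathcal N_q$ and $q\ge1$, with weights $q+\log\#\mathcal N_q$. If $s\in B_q\cap\mathcal B^\sigma_{2,\infty}$, Lemma 6.1 and (6.2) bound the risk by $Cn^{-\gamma}$ for almost every $x$. The union of the $B_q$ is $MS^{wn}(\check s,n^{-\gamma})$.

*Each of (ii) and (iii) implies (iv).* This is clear for (ii). For (iii), use the Birgé–Massart collection in the white noise model, where $K\asymp N^\kappa$ is allowed for any $\kappa$. By Lemma 6.1 with $a=0$ and (6.1), its maxiset contains $\mathcal W^\alpha_{2,\infty}\cap\mathcal B^\sigma_{2,\infty}$.

*(iv) implies (i).* Suppose that $\gamma\ge\Gamma(\sigma)$. Increasing $\sigma$ only shrinks $\mathcal B^\sigma_{2,\infty}$, so we may assume $\gamma=\Gamma(\sigma)$. Then $\sigma<d/2$ and $\kappa(\sigma)=d\gamma/(2\sigma)>\gamma$. Given a procedure, take the function $s\in\mathcal B^\sigma_{2,\infty}$ of Corollary 4.2 (i), which lies outside its maxiset. It is built with $H_j=K_j^{d/2-\sigma}$ and $K_j=L_j^{\kappa(\sigma)+o(1)}$. It remains to show that $s\in\mathcal W^\alpha_{2,\infty}$.

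Define $p$ by $d/p=\alpha+d/2-\varepsilon$, with $0<\varepsilon<\min(\alpha,\sigma)$. The two sequences in (4.1) are
$$K_j^{\varepsilon-\sigma}\qquad\text{and}\qquad K_j^{\varepsilon-\sigma}(L_j/K_j)^\alpha R_j^{\varepsilon-d/2}.$$
The first is bounded. Since $\sigma\kappa(\sigma)=d\gamma/2=\alpha(1-\gamma)$, the second is at most $L_j^{\varepsilon+\alpha(\gamma-\kappa(\sigma))+o(1)}$, which is bounded for $\varepsilon$ small. So $s\in\mathcal B^\alpha_{p,\infty}\subset\mathcal W^\alpha_{2,\infty}$. □

Since $\mathcal B^\alpha_{p,\infty}\subset\mathcal B^\delta_{2,\infty}$, Theorem 6.2 gives a sufficient condition for the usual rate on Besov spaces. For $p<2$ it can be improved by clipping the observations, and the improved condition is also necessary.

**Theorem 6.3.** *Let $0<p\le2$, $d/p-d/2<\alpha<d/p$ and $0<\gamma\le\gamma_\alpha$. There is a procedure $\hat s$ with $\mathcal B^\alpha_{p,\infty}\subset MS(\hat s,n^{-\gamma})$ if and only if $\gamma<\gamma^*(\alpha,p)$.*

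**Proof:** Necessity is Corollary 4.2 (i). For sufficiency, put $\sigma=\alpha p/2<d/2$ and choose $\kappa<\kappa(\sigma)$ with $2\delta\kappa>d\gamma$. We apply $\hat s^\kappa$ to the observations projected onto $[-T,T]$, where $T=K^{d/p-\alpha}\log N$.

Let $s\in\mathcal B^\alpha_{p,\infty}$. Write $s=s'+s''$ with $s'=\sum_{2^j\le K}s_j\in\mathcal T_K$. By (B1), $\|s''\|_2\le CK^{-\delta}$, and $\|s'\|_\infty\le T/2$ for $N$ large. Clipping is $1$-Lipschitz. So the clipped observation at the design point $y_i$ is $s'(y_i)+w_i+z(y_i)$, with
$$|z(y_i)|\le\min(|s''(y_i)|,2T)+(|w_i|-T/2)_+ .\tag{6.3}$$
Thus (2.4) holds with $a=P_K(z\mu_{N,x})-P_Ks''$. The norm of $P_K(z\mu_{N,x})$ is at most the supremum of $\int|z||t|\,d\mu_{N,x}$ over $t\in\mathcal T_K$ with $\|t\|_2\le1$. The last term of (6.3) contributes at most $Ce^{-T^2/8}$ in mean square, which is smaller than any power of $1/N$.

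For the first term, form the majorants $s_j^+$ of (2.3) with the exponent $p$. Then $s_j^+\in\mathcal T_{2^j}$ and $\|s_j^+\|_2\le C2^{-j\sigma}$. So $G=\sum_js_j^+$ belongs to $\mathcal B^\sigma_{2,\infty}$, and $G_K=\sum_{2^j>K}s_j^+$ has norm at most $CK^{-\sigma}$. Almost everywhere, and hence on all the designs for almost every $x$,
$$\min(|s''|,2T)\le(2T)^{1-p/2}|s''|^{p/2}\le(2T)^{1-p/2}G_K .$$
Since $G-G_K\in\mathcal T_K$, the functions $G$ and $G_K$ have the same aliasing error. Form $t^+$ with the exponent $2$. Corollary 3.3, applied to $G$, gives
$$\int G_K|t|\,d\mu_{N,x}\le\langle P_K(G_K\mu_{N,x}),t^+\rangle\le C\big(\|G_K\|_2+A_{N,K}G(x)\big)\le CK^{-\sigma}.$$
Now $T^{2-p}K^{-2\sigma}\le(\log N)^2K^{-2\delta}$. Hence $\mathbb E\|a\|_2^2\le C(\log N)^2K^{-2\delta}=O(n^{-\gamma})$.

Finally $s\in\mathcal W^\alpha_{2,\infty}\cap\mathcal B^\delta_{2,\infty}$, so the argument for (6.1) gives $Q_N(s)\le C(n^{-\gamma_\alpha}+K^{-2\delta})$. Lemma 6.1 ends the proof. □

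For $d=1$, the inequality $\gamma_\alpha<\gamma^*(\alpha,p)$ reduces to $1/p-\alpha<1/(4\alpha+3)$. For $d=1$, $p=2$ and $\alpha\le1/4$, the attainable exponents are exactly those smaller than $8\alpha^2/(2\alpha+1)$.

## 7. Conclusion

The maxiset approach does apply to model selection in the regression model. A prior comparison of the empirical and integrated norms is not needed. One inclusion holds whatever the aliasing, and the other follows from the regularity that the rate itself imposes. The expectation of [ALR] that sampling reduces maxisets is correct in a precise range. By Theorem 6.2, no regression procedure attains the white noise rate on the whole of $\mathcal W^\alpha_{2,\infty}$, for any $\alpha$. Yet nothing is lost on $\mathcal B^\sigma_{2,\infty}$ as soon as $\Gamma(\sigma)>\gamma_\alpha$, and this holds for some $\sigma<d/2$, below the range of asymptotic equivalence.

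Some cases are not settled here. The threshold for bounded signals is obtained only for $d=1$. The spaces with $p>2$ and $\alpha\le\alpha_d$ are not treated. Finally, the estimator of Theorem 5.2 adapts to $\alpha$, whereas the truncation and clipping levels of Section 6 depend on the regularity.

## References

[ALR] Autin, F., Loubes, J.-M., and Rivoirard, V. Maxisets for model selection estimators. Preprint.

[Autin et al., 2010] Autin, F., Le Pennec, E., Loubes, J.-M., and Rivoirard, V. (2010). Maxisets for model selection. *Constr. Approx.*, 31:195–229.

[Baraud, 2000] Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields*, 117:467–493.

[Birgé, 1983] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65:181–237.

[Birgé and Massart, 2000] Birgé, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces. *Constr. Approx.*, 16:1–36.

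[Birgé and Massart, 2001] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*, 3:203–268.

[Brown and Low, 1996] Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, 24:2384–2398.

[Brown and Zhang, 1998] Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 26:279–287.

[Cohen et al., 2001] Cohen, A., DeVore, R., Kerkyacharian, G., and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.*, 11:167–191.

[DeVore et al., 2025] DeVore, R., Nowak, R. D., Parhi, R., Petrova, G., and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

[Donoho and Johnstone, 1999] Donoho, D. L. and Johnstone, I. M. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. *Statist. Sinica*, 9:1–32.

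[Gosselin, 1959] Gosselin, R. P. (1959). On Diophantine approximation and trigonometric polynomials. *Pacific J. Math.*, 9(4).

[Jessen, 1934] Jessen, B. (1934). On the approximation of Lebesgue integrals by Riemann sums. *Ann. of Math.*, 35:248–251.

[Kerkyacharian and Picard, 2000] Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test*, 9:283–344.

[Marcinkiewicz and Salem, 1940] Marcinkiewicz, J. and Salem, R. (1940). Sur les sommes riemanniennes. *Compositio Math.*, 7:376–389.

[Meyer, 1990] Meyer, Y. (1990). *Ondelettes et Opérateurs*. Hermann.

[Reiss, 2008] Reiss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.*, 36:1957–1982.

[Rudin, 1964] Rudin, W. (1964). An arithmetic property of Riemann sums. *Proc. Amer. Math. Soc.*, 15:321–324.

[Schmeisser and Triebel, 1987] Schmeisser, H.-J. and Triebel, H. (1987). *Topics in Fourier Analysis and Function Spaces*. Wiley.

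[Stein, 1961] Stein, E. M. (1961). On limits of sequences of operators. *Ann. of Math.*, 74:140–170.

[Yang and Barron, 1999] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27:1564–1599.
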